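# The Exact Range of Sharp Pointwise Adaptation under the Riesz Transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Riesz transform of a function is observed in Gaussian white noise of level $\varepsilon$. Klemelä and Tsybakov found the exact constant for pointwise adaptive estimation over Sobolev classes of smoothness at most $(\log\log\varepsilon^{-1})^\delta$, $\delta<1$. We show that this constant is attainable if and only if the largest smoothness is asymptotically at most a critical multiple of $\log\varepsilon^{-1}$, and we identify the limit of the adaptive risk beyond that point. With a floor of order $\varepsilon$ in the normalizing factor, the result covers the whole Sobolev scale. We also prove that one estimator attains both the pointwise constant and Pinsker's constant if and only if the power of the pointwise loss is at least 2.

Mathematics Subject Classifications: 62G05, 62G20

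Key Words: Adaptive estimation, Exact constants, Gaussian white noise, Inverse problems, Phase transition, Pinsker's constant.

Short title: Range of sharp adaptation

## 1 Introduction

Write $\hat f$ for the unitary Fourier transform on $\mathbf R^d$. For $0\le\gamma<d$ the Riesz transform $R_\gamma$ is given by $\widehat{R_\gamma f}(\omega)=|\omega|^{-\gamma}\hat f(\omega)$. We observe
$$dY(t)=(R_\gamma f)(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbf R^d,\tag{1}$$
with $W$ a Brownian sheet, and estimate a partial derivative $f^{(\alpha)}$ of order $r\ge0$.

Let $\mathcal F_{\beta,L}$ be the Sobolev ball of smoothness $\beta$ and radius $L$, and let $p>0$. Klemelä and Tsybakov (2004) gave an explicit factor $\psi_{\beta,L}$ such that
$$\lim_{\varepsilon\to0}\ \inf_T\sup_{(\beta,L)\in\mathcal B_\varepsilon}\psi_{\beta,L}^{-p}\sup_{f\in\mathcal F_{\beta,L}}E_f|T-f^{(\alpha)}(0)|^p=1,\tag{2}$$
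where $\mathcal B_\varepsilon=[\beta_*,\beta_\varepsilon]\times[L_*,L^*]$ and $\beta_\varepsilon=(\log\log\varepsilon^{-1})^\delta$, $0<\delta<1$. We strengthen this theorem in three ways.

- We prove that, for $\beta_\varepsilon\to\infty$, relation (2) holds if and only if
$$\limsup_{\varepsilon\to0}\frac{\beta_\varepsilon}{\log\varepsilon^{-1}}\le(2r+2\gamma+d)\,b_p.\tag{3}$$
Here $b_p\in(0,\infty)$ depends only on $p$, and $b_p\to e$ as $p\to\infty$. Beyond the threshold, the limit in (2) is the value of a minimax problem for Brownian motion.
- We obtain the exact constant over all $\beta\in(r+d/2,\infty)$, once $\psi_{\beta,L}$ is truncated from below at a multiple of $\varepsilon$.
- For $p\ge2$ we construct an estimator that is sharp adaptive both at every point and in integrated squared risk. For $p<2$ we show that none exists.

Earlier exact pointwise constants concern direct observations; see Lepski and Spokoiny (1997), Tsybakov (1998), Butucea (2001) and Klemelä and Tsybakov (2001). There the smoothness is bounded or grows slowly. Efromovich (1998) and Lepski and Levit (1998) treat analytic or infinitely differentiable functions. The theory of Cai and Low (2005) for convex classes, and the recent evaluation of the cost of adaptation by Shihab and Habib (2026), hold up to constant factors. To our knowledge, the transition (3) has not been described before.

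Sharp adaptation in $L_2$ for inverse problems is developed by Cavalier and Tsybakov (2002) and Cavalier, Golubev, Picard and Tsybakov (2002). Simultaneous optimality under several losses has been studied at the level of rates by Cai (1999), Cai, Low and Zhao (2007) and Schmidt-Hieber (2013). Here both constants are exact.

## 2 Definition of the estimator and the results

**Scale of classes.** For $\beta>r+d/2$ put
$$\mathcal F_{\beta,L}=\Big\{f\in L_1(\mathbf R^d):\int(|\omega|^{2\beta}+|\omega|^{-2\gamma})|\hat f(\omega)|^2d\omega\le L^2\Big\},$$
$$\mathcal R_{\beta,L}(T,x)=\sup_{f\in\mathcal F_{\beta,L}}E_f|T-f^{(\alpha)}(x)|^p.$$
Fix $\beta_*>r+d/2$ and $0<L_*\le L^*<\infty$. The whole scale is $\mathcal B=(r+d/2,\infty)\times[L_*,L^*]$. Estimators may be randomized (see Remark 2).

**Optimal constant.** We use the notation
$$\ell=\log\varepsilon^{-1},\quad s=r+\gamma+\frac d2,\quad k=\frac{\beta+\gamma}s>1,\quad z=\frac{2\ell}k,\quad M=\frac L\varepsilon,$$
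$$A^2=(2\pi)^{-d}\int_{|\omega|\le1}\omega^{2\alpha}|\omega|^{2\gamma}d\omega,\quad J_k=\frac{\pi/k}{\sin(\pi/k)},\quad\Lambda_k^2=kJ_k(k-1)^{-(k-1)/k}.$$
The factor of Klemelä and Tsybakov (2004), with their unit sphere read as $\{-1,1\}$ when $d=1$, is
$$\psi_{\beta,L}=A\varepsilon\Psi,\qquad\Psi^2=\Lambda_k^2M^{2/k}(pz)^{1-1/k}=\Lambda_k^2L^{2/k}e^z(pz)^{1-1/k}.\tag{4}$$
For $0<b<\infty$ its truncated version is $\bar\psi_{\beta,L}=A\varepsilon\bar\Psi$, where $\bar\Psi^2=\max\{\Psi^2,\,pe^{1/b}/b\}$.

**Limit problem.** Let $W_0$ be a standard Brownian motion. Consider estimating $\theta=\theta(\mu)=\int_0^\infty\mu$ from
$$dX(v)=\mu(v)\,dv+dW_0(v),\qquad v\ge0.\tag{5}$$
Extend the elements of $L_2[0,\tau]$ by zero, and define
$$V_p(b)=\inf_y\ \sup_{\tau\ge e^{1/b}}\ \sup_{\mu\in L_2[0,\tau]}\frac{E_\mu|y(X)-\theta(\mu)|^p}{(p\tau\log\tau)^{p/2}},\qquad0<b<\infty,\tag{6}$$
the infimum being over all estimators. Put $V_p(0)=1$ and $V_p(\infty)=\infty$.

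**Kernel function.** To a real $w\in L_2(0,\infty)$ we assign the real kernel $U_xw$ with
$$\widehat{U_xw}(\omega)=A^{-1}(2\pi)^{-d/2}(-i\omega)^\alpha|\omega|^\gamma e^{-i\omega\cdot x}w(|\omega|^{2s}).$$
Put $X_x(v)=\varepsilon^{-1}\int U_x\mathbf 1_{[0,v]}\,dY$. Lemma 1 shows that this process has the form (5).

**Grid.** Let $n=\lfloor9\ell^2\rfloor$, and for $j\ge1$ let
$$a_j=e^{\sqrt j},\qquad k_j=2\ell/\sqrt j,\qquad t_j^2=p\sqrt j+(p+8)\log j.$$

**Scale of estimators.** For $j\le n$ define
$$w_j(v)=\frac1{1+\varepsilon^2v^{k_j}}=\frac1{1+(v/a_j)^{k_j}},\qquad\theta_j=\int w_j\,dX_x,\qquad\sigma_j^2=\int w_j^2.$$

**Adaptive estimator.** Let $\Pi_j$ be the projection of $\mathbf R$ onto $I_j=[\theta_j-t_j\sigma_j,\theta_j+t_j\sigma_j]$. Given a first index $N$ and a starting estimator $y$, put
$$\hat\theta=\Pi_n\cdots\Pi_{N+1}\Pi_N\,y(X_x),\qquad T_\varepsilon^*(x)=A\varepsilon\hat\theta.\tag{7}$$
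This is a variant of the method of Lepski (1990), related to the schemes of Juditsky (1997) and Goldenshluger and Nemirovski (1997). A single step is a limited translation rule of Efron and Morris (1971).

**The results.** Below $\xi$ is standard normal, $\Phi$ is its distribution function, and $m_p=E|\xi|^p$.

**Theorem 1** *Let $p>0$, $\beta_\varepsilon\to\infty$ and $\beta_\varepsilon/(2s\ell)\to b\in[0,\infty]$. Then*
$$\lim_{\varepsilon\to0}\ \inf_T\sup_{(\beta,L)\in\mathcal B_\varepsilon}\psi_{\beta,L}^{-p}\,\mathcal R_{\beta,L}(T,0)=V_p(b),\tag{8}$$
*and this remains true with $(r+d/2,\beta_\varepsilon]$ in place of $[\beta_*,\beta_\varepsilon]$. For $0<b<\infty$ we also have*
$$\lim_{\varepsilon\to0}\ \inf_T\sup_{(\beta,L)\in\mathcal B}\bar\psi_{\beta,L}^{-p}\,\mathcal R_{\beta,L}(T,0)=V_p(b).\tag{9}$$
*For $b<\infty$ the limits are attained by estimators of the form (7).*

**Theorem 2** *(i) On $(0,\infty)$ the function $V_p$ is finite and continuous. For $b<b'$,*
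$$\max\{1,m_p(b/p)^{p/2}\}\le V_p(b)\le V_p(b')\le(b'/b)^{p/2}V_p(b).\tag{10}$$
*(ii) There is $b_p$ with $0<b_p\le p\,m_p^{-2/p}$ such that $V_p(b)=1$ if and only if $b\le b_p$.*

*(iii) $b_p\to e$ as $p\to\infty$.*

Theorem 1 holds along any sequence $\varepsilon\to0$. Passing to subsequences, we conclude that (2) is equivalent to (3).

Next let $D=[0,1]^d$, and let $\|\cdot\|_D$ be the norm of $L_2(D)$. The risk of Pinsker (1980) takes here the form
$$P_\varepsilon(\beta,L)=\min_{R>0}\{L^2R^{-2(\beta-r)}+\varepsilon^2h_\beta R^{2s}\},\qquad h_\beta=(2\pi)^{-d}\int|\omega|^{2\gamma}(|\omega^\alpha|-|\omega|^\beta)_+^2d\omega.\tag{11}$$

**Theorem 3** *(i) For every $(\beta,L)\in\mathcal B$,*
$$\inf_T\sup_{f\in\mathcal F_{\beta,L}}E_f\|T-f^{(\alpha)}\|_D^2\ge(1+o(1))P_\varepsilon(\beta,L).$$
*(ii) Let $p\ge2$ and $0<b<\infty$. There is an estimator $T_\varepsilon^{**}(\cdot)$ such that*
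$$\limsup_{\varepsilon\to0}\ \sup_{x\in\mathbf R^d}\sup_{(\beta,L)\in\mathcal B}\bar\psi_{\beta,L}^{-p}\,\mathcal R_{\beta,L}(T_\varepsilon^{**}(x),x)\le V_p(b)\tag{12}$$
*and, for every fixed $(\beta,L)\in\mathcal B$,*
$$\sup_{f\in\mathcal F_{\beta,L}}E_f\|T_\varepsilon^{**}-f^{(\alpha)}\|_D^2\le(1+o(1))P_\varepsilon(\beta,L).\tag{13}$$
*(iii) Let $p<2$. Suppose that $\sup_{x\in D}\mathcal R_{\beta,L}(T(x),x)\le(1+o(1))\psi_{\beta,L}^p$ for one pair $(\beta,L)$. Then $E_0\|T\|_D^2/P_\varepsilon(\beta',L)\to\infty$ for all sufficiently large $\beta'$.*

**Remark 1.** If $\beta_\varepsilon=o(\log\varepsilon^{-1})$, we may take $N=1$ and $y=0$ in (7). The estimator is then explicit and uses none of $\beta_*,\beta_\varepsilon,L_*,L^*$. For $b>0$ we take $y$ nearly optimal in (6) and let $N$ grow slowly. We have no closed formula for $b_p$ at finite $p$, nor for $V_p$ beyond $b_p$.

**Remark 2.** Randomization is only a convenience. For $p\ge1$, Jensen's inequality removes it. For $p<1$, see the end of Section 4.1.

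## 3 Preliminary lemmas

The letters $C,c$ denote positive constants that do not depend on $\varepsilon$ or $N$.

**Lemma 1** *(i) If $f\in\mathcal F_{\beta,L}$, then $X_x$ satisfies (5) with a drift $\mu$ such that $f^{(\alpha)}(x)=A\varepsilon\theta(\mu)$ and*
$$\int_0^\infty(1+v^k)\mu^2(v)\,dv\le M^2.\tag{14}$$
*(ii) Every $\mu\in C_c^\infty(0,\infty)$ arises from a Schwartz function $f_\mu$, which lies in $\mathcal F_{\beta,L}$ if (14) holds. The process $X_x$ is sufficient for the family $\{f_\mu\}$.*

**Proof.** By homogeneity, the map $\omega\mapsto|\omega|^{2s}$ sends the measure $A^{-2}(2\pi)^{-d}\omega^{2\alpha}|\omega|^{2\gamma}d\omega$ to Lebesgue measure. So $U_x$ is an isometry, and (5) holds with $\mu=\varepsilon^{-1}U_x^*R_\gamma f$. By Plancherel's formula,
$$\int w\mu=(A\varepsilon)^{-1}(2\pi)^{-d/2}\int(i\omega)^\alpha e^{i\omega\cdot x}w(|\omega|^{2s})\hat f(\omega)\,d\omega.$$
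The Cauchy–Schwarz inequality gives $(\int w\mu)^2\le M^2\int w^2/(1+v^k)$. To get (i), take $w=(1+v^k)\mu\mathbf 1_{[0,u]}$ in this inequality and $w=\mathbf 1_{[0,u]}$ in the identity, and let $u\to\infty$.

For (ii), put $\hat f_\mu=\varepsilon|\omega|^\gamma\widehat{U_x\mu}$, which is smooth with compact support. The integral defining $\mathcal F_{\beta,L}$ equals $\varepsilon^2\int(1+v^k)\mu^2$. The likelihood ratio with respect to $f=0$ is $\exp(\int\mu\,dX_x-\|\mu\|_2^2/2)$. ■

Define
$$S(\kappa)=\int_0^\infty\frac{dx}{(1+x^\kappa)^2},\qquad G(\kappa,k)=\int_0^\infty\frac{x^{2\kappa-k}\,dx}{(1+x^\kappa)^2}.$$

**Lemma 2** *(i) We have $S(k)=J_k(k-1)/k$ and $G(k,k)=J_k/k$. Wherever the denominators below are positive, $S$ and $G$ are continuous and*
$$S(\kappa)\le1+\frac1{2\kappa-1},\qquad G(\kappa,k)\le\frac1{2\kappa-k+1}+\frac1{k-1}.$$
*(ii) $\Lambda_k\to1$ as $k\to\infty$, and $(k-1)\Lambda_k^2\to1$ as $k\to1$.*

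*(iii) If $\varepsilon\to0$ and $(\beta,L)\in\mathcal B$ varies so that $z\to\bar z\in[0,\infty]$, then $\Psi^2\to p\bar ze^{\bar z}$.*

**Proof.** The identities in (i) are beta integrals, and the bounds follow by splitting at $x=1$. Part (ii) follows from the definition, and implies $\inf_k\Lambda_k>0$. Part (iii) follows from (4), since $k\to\infty$ when $\bar z<\infty$. ■

For $j\le n$ we have $k_j\ge2/3$, so $\sigma_j^2=a_jS(k_j)\le4a_j$. Put
$$Z_j=\int w_j\,dW_0,\qquad B_j^2=M^2\int\frac{(1-w_j)^2}{1+v^k}dv,\qquad\Xi=\max_{N\le j\le n}(|Z_j|-t_j\sigma_j)_+,$$
$$H_j=B_j+t_j\sigma_j+|Z_j|,\qquad\Delta_j=B_j+L\varepsilon+\Xi.$$

**Lemma 3** *We have $E\,\Xi^q\le C/N$ for $0<q\le p$. Under (14), for any starting value $y$ and $N\le i\le n$,*
$$|\hat\theta-\theta|\le\max(H_i,\Delta_i),\qquad|\hat\theta-\theta|\le\max(|y-\theta|,\Delta_N).\tag{15}$$

**Proof.** The first claim follows from $E\,\Xi^q\le C\sum_{j\ge N}a_j^{q/2}e^{-t_j^2/2}\le C\sum_{j\ge N}j^{-4}$.

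The projection $\Pi$ onto any closed interval $I$ satisfies
$$|\Pi y-\theta|\le\max\{|y-\theta|,\operatorname{dist}(\theta,I)\}.\tag{16}$$
Indeed, $\Pi y$ either lies between $y$ and $\theta$ or is the point of $I$ nearest to $\theta$.

By (14), $|E\theta_j-\theta|\le B_j$. Let $j\ge i$. Then $1-w_j\le1-w_i$ on $[1,\infty)$ and $1-w_j\le\varepsilon^2$ on $[0,1]$, so
$$B_j\le B_i+L\varepsilon.\tag{17}$$
Thus $\operatorname{dist}(\theta,I_j)\le\Delta_i$ for $j\ge i$. Also, every point of $I_i$ is within $H_i$ of $\theta$. Iterating (16) gives (15). ■

The last lemma is a two-point bound of the kind introduced by Lepski (1990) and Brown and Low (1996).

**Lemma 4** *Fix $q>0$.*

*(i) Fix $\kappa\in(0,1)$. In model (5), suppose that $\|\mu\|_2\le u$, $\theta(\mu)=\theta>0$ and $E_\mu|y-\theta|^p\le(\kappa\theta)^p$. Then $E_0|y|^q\ge\theta^qe^{-(1+o(1))u^2/2}$ as $u\to\infty$.*

*(ii) Fix $(\beta,L)$, $g>0$ and $0<\kappa<g^{1-1/k}$. If $\mathcal R_{\beta,L}(T,x)\le(\kappa\psi_{\beta,L})^p$, then, uniformly in $T$ and $x$,*
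$$E_0|T/\varepsilon|^q\ge\varepsilon^{-(q-g^2p)/k+o(1)}.$$

**Proof.** (i) Let $\delta=(1-\kappa)/2$. Markov's inequality gives $P_\mu(y>\delta\theta)\ge\Phi(-C)$, with $C$ depending only on $\kappa$ and $p$. The Neyman–Pearson lemma then gives $P_0(y>\delta\theta)\ge\Phi(-C-u)$.

(ii) Put $u=g\sqrt{pz}$ and $a^k=(k-1)M^2/u^2$. Let $\mu$ be the positive multiple of $(1+(v/a)^k)^{-1}$ with $\|\mu\|_2=u$; this is the extremal function of Taikov (1968). Lemma 2(i) gives $\int v^k\mu^2=M^2$ and $\theta(\mu)=g^{1-1/k}\Psi$.

Since $u=o(M)$, we can multiply $\mu$ by $1-o(1)$ and approximate it from $C_c^\infty(0,\infty)$ so that (14) holds and $\|\mu\|_2\le u$. This changes $\theta$ by a factor $1+o(1)$. Now apply (i), Lemma 1(ii) and $\Psi=\varepsilon^{-1/k+o(1)}$. ■

## 4 Proofs

The proof of Theorem 2 in Section 4.3 does not use Theorem 1, so we may apply it in Sections 4.1 and 4.2.

### 4.1 Proof of the upper bound in Theorem 1

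Let $0<b<\infty$ and $\eta>0$. Choose $y$ for which the supremum in (6) is at most $V_p(b)+\eta$. We show that, for fixed $N$,
$$\limsup_{\varepsilon\to0}\ \sup_{\mathcal B}\ \sup_{\mu\text{ satisfying (14)}}\bar\Psi^{-p}E_\mu|\hat\theta-\theta|^p\le V_p(b)+\eta+\eta_N,\tag{18}$$
where $\eta_N\to0$ as $N\to\infty$. It suffices to consider sequences $(\varepsilon,\beta,L,\mu)$ along which $\varepsilon\to0$, $k\to\bar k\in[1,\infty]$ and $z\to\bar z\in[0,\infty]$.

#### 4.1.1 The case $\bar z=\infty$

Put $h=\bar k-1$ if $1<\bar k<\infty$, and $h=1$ otherwise. Define $a$ by $a^k=hM^2/(pz)$, and let $i$ be the first index with $a_i\ge a$. Since $z<2\ell$,
$$\log a=z+\frac z{2\ell}\log\frac{hL^2}{pz}=z(1+o(1)).$$
Hence eventually $N\le i\le n$, and $a_i\sim a$, $k_i\sim k$, $t_i^2\sim pz$. Moreover,
$$B_i^2\le M^2a_i^{1-k}G(k_i,k)\le h^{-1}pza\,G(k_i,k),\qquad\Psi^2=\Lambda_k^2h^{-1/k}pza.$$
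Therefore
$$\frac{B_i+t_i\sigma_i}\Psi\le\frac{h^{1/(2k)}}{\Lambda_k}\Big[\sqrt{G(k_i,k)/h}+(1+o(1))\sqrt{S(k_i)}\Big].$$
By Lemma 2 the right side is at most $1+o(1)$ in each of the three possible cases:

- If $\bar k=\infty$, then $G\to0$, $S\le1+o(1)$ and $\Lambda_k\to1$.
- If $\bar k=1$, then $G\le(k-1)^{-1}+1$, $S\le4$ and $\Lambda_k^2\sim(k-1)^{-1}$.
- Otherwise the bracket tends to $(J_{\bar k}/\bar k)^{1/2}(h^{-1/2}+h^{1/2})=\Lambda_{\bar k}h^{-1/(2\bar k)}$.

Since $t_i\to\infty$ and $\Psi\to\infty$, we also have $E(L\varepsilon+|Z_i|+\Xi)^p=o(\Psi^p)$. Thus (15) yields $E|\hat\theta-\theta|^p\le(1+o(1))\Psi^p$, whatever $y$ is.

#### 4.1.2 The case $\bar z<\infty$

Put $\tau=\exp\max(\bar z,1/b)$, so that $\bar\Psi^2\to p\tau\log\tau$. Let $i$ be the first index $\ge N$ with $a_i>\tau$. It does not depend on $\varepsilon$. We have $k_i\to\infty$, and eventually $k_i<k$. Splitting the integral at $v=1$ gives
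$$B_i^2\le L^2\varepsilon^2+M^2a_i^{1-k_i}G(k_i,k_i)=L^2\varepsilon^2+L^2a_iJ_{k_i}/k_i\to0.$$

Suppose that $i>N$, so that $a_{i-1}\le\tau$. By Lemma 3,
$$\limsup\bar\Psi^{-p}E|\hat\theta-\theta|^p\le\sup_{j>N}\frac{a_j^{p/2}E(t_j+|\xi|)^p+C/N}{(pa_{j-1}\log a_{j-1})^{p/2}}.$$
As $N\to\infty$ the right side tends to $1\le V_p(b)$.

Suppose that $i=N$. Fix $u>\tau$ and put $\mu^0=\mu\mathbf 1_{[0,u]}$. By (14),
$$\|\mu-\mu^0\|_2^2\le M^2u^{-k}=L^2(e^z/u)^k\to0,\qquad|\theta(\mu)-\theta(\mu^0)|^2\le\frac{M^2u^{1-k}}{k-1}\to0.$$
In particular, the total variation distance between $P_\mu$ and $P_{\mu^0}$ tends to zero. For every $K>0$, the two inequalities (15) imply
$$|\hat\theta-\theta|^p\le\min(|y-\theta|,K)^p+H_N^p\mathbf 1(H_N>K)+\Delta_N^p.$$
The first term is a bounded, uniformly continuous function of $y-\theta$. Its expectation is therefore at most
$$E_{\mu^0}|y-\theta(\mu^0)|^p+o(1)\le(V_p(b)+\eta)(pu\log u)^{p/2}+o(1).$$
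The moments of $H_N$ stay bounded as $\varepsilon\to0$, and $\limsup E\Delta_N^p\le C/N$. Letting $K\to\infty$ and $u\downarrow\tau$ completes the proof of (18).

#### 4.1.3 Conclusion

Let $\eta\to0$ and $N\to\infty$ sufficiently slowly with $\varepsilon$. Then (18) and Lemma 1 give the upper bound in (9). By Lemma 2(iii),
$$\bar\psi_{\beta,L}/\psi_{\beta,L}\to1\quad\text{uniformly over }(\beta,L)\in\mathcal B\text{ with }\beta\le\beta_\varepsilon,\tag{19}$$
so the upper bound in (8) follows too. If $b=0$, only the case $\bar z=\infty$ occurs, and $N=1$, $y=0$ suffice.

If $y$ uses an auxiliary $\mathcal N(0,1)$ variable, replace that variable by $\varepsilon^{-1}\int\phi\,dY$. Here $\phi$ is a real unit vector with spectrum in $\{|\omega|\ge1/\varepsilon\}$ and parity opposite to that of $\omega^\alpha$. This statistic is independent of $X_0$, and its mean is at most $L\varepsilon^{\beta+\gamma-1}$ in absolute value. The law of $y$ was used only in Section 4.1.2, where $\beta\to\infty$, so the total variation argument is unchanged. ■

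### 4.2 Proof of the lower bound in Theorem 1

Let $0<b<\infty$ and $V<V_p(b)$. We use the following fact (Le Cam (1955); Strasser (1985), Sections 42–43). In a dominated experiment with a compact metric decision space and nonnegative lower semicontinuous losses, the randomized rules form a compact space on which every risk is lower semicontinuous. We take the decision space $[-\infty,\infty]$.

For a fixed rule, truncation of the loss shows that the risk is lower semicontinuous in $\mu\in L_2[0,\tau]$. Hence (6) does not change if $\mu$ is restricted to $C_c^\infty(0,\tau)$. For each such pair $(\tau,\mu)$, the rules with normalized risk at most $V$ form a closed set. These sets have empty intersection. So there is a finite collection of pairs such that every rule has normalized risk greater than $V$ at one of them.

To each pair $(\tau,\mu)$ in this collection assign $L=L_*$ and the smoothness
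$$\beta=\min(2s\ell/\log\tau-\gamma,\ \beta_\varepsilon).$$
Then $z\to\log\tau$ and $\Psi^2\to p\tau\log\tau$. The drift $\mu$ vanishes beyond some $\tau'\in(1,\tau)$, so
$$\int(1+v^k)\mu^2\le2\|\mu\|_2^2(\tau')^k=o(e^{zk})=o(M^2).$$
Thus $f_\mu\in\mathcal F_{\beta,L}$ for small $\varepsilon$. By the sufficiency in Lemma 1(ii), the lower limit in (8) is at least $V$. This proves (8), and (9) follows by (19).

If $b=\infty$, the lower limit is at least $V_p(b')$ for every finite $b'$. By (10) it is infinite.

Finally let $b=0$. Suppose that along a sequence $\varepsilon\to0$ some estimator $T$ has normalized risk at most $\kappa^p$, with $\kappa<1$. Lemma 4(ii), with $\beta=\beta_*$, $q=p$ and $g<1$ close to 1, gives $E_0|T/\varepsilon|^p\ge\varepsilon^{-c}$. But $0\in\mathcal F_{\beta_\varepsilon,L}$ and $\psi_{\beta_\varepsilon,L}/\varepsilon=\varepsilon^{-o(1)}$, which is a contradiction. ■

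### 4.3 Proof of Theorem 2

#### 4.3.1 Proof of (10)

Constant drifts on $[0,\tau]$, with $\tau=e^{1/b}$, give the problem of estimating a normal mean with variance $\tau$. Its minimax risk is $m_p\tau^{p/2}$. Hence $V_p(b)\ge m_p(b/p)^{p/2}$.

Suppose that the supremum in (6) is at most $\kappa^p<1$ for some $y$. Take $g\in(\kappa,1)$, $u=g\sqrt{p\log\tau}$ and $\mu=u\tau^{-1/2}\mathbf 1_{[0,\tau]}$. Lemma 4(i) gives $E_0|y|^p\ge\tau^{p(1-g^2)/2+o(1)}$ as $\tau\to\infty$. This contradicts the finiteness of $E_0|y|^p$. Hence $V_p(b)\ge1$.

Monotonicity is clear. For the last inequality put $h=e^{1/b-1/b'}$. If $\mu\in L_2[0,\tau]$, then $\tilde X(v)=\sqrt h\,X(v/h)$ satisfies (5) with a drift in $L_2[0,h\tau]$ whose integral is $\sqrt h\,\theta$. Use the estimator $y(\tilde X)/\sqrt h$, and note that $\log(h\tau)/\log\tau\le b'/b$ for $\tau\ge e^{1/b'}$.

#### 4.3.2 Proof of (i) and (ii)

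By (10), it suffices to show that $V_p(b)\le1$ for some $b>0$. So we need an estimator whose risk is at most $(p\tau\log\tau)^{p/2}$, with no factor $1+o(1)$, for all large $\tau$.

Put $\iota(1)=1$. For $j\ge2$, say that a *restart* occurs at $j$ if
$$|X(a_j)-X(a_{\iota(j-1)})|>t_j\sqrt{a_j-a_{\iota(j-1)}}.$$
In that case put $\iota(j)=j$, and otherwise $\iota(j)=\iota(j-1)$. Thus, for every $j$,
$$|X(a_j)-X(a_{\iota(j)})|\le t_j\sqrt{a_j-a_{\iota(j)}}.\tag{20}$$
Let $\iota=\lim_j\iota(j)$, which is shown below to be finite almost surely, and let $y=X(a_\iota)$.

Take $\mu\in L_2[0,\tau]$ with $\tau$ large. Let $i$ be the first index with $a_i\ge\tau$, and write $a=a_i$, $t=t_i$. Then $X(v)=\theta+W_0(v)$ for $v\ge a$. The constants in this subsection depend only on $p$.

*Late restarts.* Suppose that a restart occurs at $j$ with $x=\sqrt{a_j/a}>3$, and let $m=\iota(j-1)$. If $m\ge i$, then $|W_0(a_j)-W_0(a_m)|>t_j\sqrt{a_j-a_m}$. The union of these events over $m$ has probability at most $je^{-t_j^2/2}$.

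If $m<i$, then $\iota(i)=m$, and (20) gives
$$|W_0(a_j)-W_0(a)|>t_j\big(\sqrt{a_j-a_m}-\sqrt{a-a_m}\big)\ge t_j(\sqrt{a_j}-\sqrt a).$$
Put $\delta=2/(x+1)<1/2$. The last event has probability at most $e^{-(1-\delta)t_j^2/2}$. Since $a_j^{p\delta/2}=a^{p\delta/2}x^{p\delta}\le e^{2p}a^{p/4}$, we obtain
$$P(\text{restart at }j)\le Ca^{p/4}a_j^{-p/2}j^{-(p+8)/4}.$$
In particular $\iota<\infty$ almost surely. Splitting according to whether $|W_0(a_j)|\le t_j\sqrt{a_j}$, and using $t_j^p\le Cj^{p/4}$, we get
$$E|y-\theta|^p\mathbf 1(a_\iota>9a)\le C\sum_{j:\,a_j>9a}t_j^pa_j^{p/2}\big[P(\text{restart at }j)+e^{-t_j^2/2}\big]\le Ca^{p/4}.\tag{21}$$

*The main term.* Let $h$ be the last index with $a_h\le a/2$, and let $\mathcal S=\{\iota(i)=\iota(h)\}$. Put
$$\zeta=a^{-1/2}\max_{v\le9a}|W_0(v)|,\qquad Z=a^{-1/2}|X(a_{\iota(h)})-\theta-W_0(a/2)|,\qquad\Theta=\max(t/\sqrt2,\ Z\mathbf 1_{\mathcal S}).$$
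On $\{a_\iota\le9a\}$ we have
$$|y-\theta|\le\sqrt a\,(\Theta+\zeta).\tag{22}$$
Indeed, if $\iota\le h$, then $\mathcal S$ occurs and $y=X(a_{\iota(h)})$. If $h<\iota\le i$, then (20) gives $|y-X(a)|\le t\sqrt{a/2}$. If $\iota>i$, then $y-\theta=W_0(a_\iota)$.

The variable $Z$ is determined by the path up to time $a/2$, and $W_0(a)-W_0(a/2)$ is independent of that path. By (20), the conditional probability of $\mathcal S$ given that path is at most $\Phi(\sqrt2(t-Z))$. With $q=2^{-p/2}$ it follows that
$$E\Theta^p\le\sup_{x\ge0}\big\{qt^p+(x^p-qt^p)_+\Phi(\sqrt2(t-x))\big\}.$$
Fix $K>0$ and let $t\to\infty$. The expression in braces is at most

- $(t-K)^p$, for $x\le t-K$;
- $t^p[q+(1-q)\Phi(\sqrt2K)+o(1)]$, for $t-K<x\le t+\sqrt t$;
- $qt^p+o(1)$, for $x>t+\sqrt t$.

Hence $E\Theta^p\le(t-K)^p$ for large $t$.

The law of $\zeta$ does not depend on $a$ and has all moments. For $p\ge1$ use Minkowski's inequality, and for $p<1$ use $(\Theta+\zeta)^p\le\Theta^p+p(t/\sqrt2)^{p-1}\zeta$. With $K$ large enough, we get $E(\Theta+\zeta)^p\le(t-2)^p$ for large $t$.

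Finally, $a/\tau=1+O(1/\log\tau)$ and $t=\sqrt{p\log\tau}+o(1)$. By (21) and (22), uniformly in $\mu$,
$$E|y-\theta|^p\le\tau^{p/2}\big(\sqrt{p\log\tau}-2+o(1)\big)^p+C\tau^{p/4}\le(p\tau\log\tau)^{p/2}$$
for all large $\tau$. This proves (i) and (ii).

#### 4.3.3 Proof of (iii)

By Stirling's formula, $p\,m_p^{-2/p}\to e$. For the converse bound, fix $\delta\in(0,1/8)$ and let $p\ge6$. For $j\ge0$ define $z_j$, $u_j\in(0,1]$, $v_j$ and $c_j$ by
$$z_j=(e^{-2}+\delta j)^{1/2}=e^{-u_j}/u_j,\qquad v_j=e^{z_j+8\delta},\qquad c_j=\sqrt p\,(u_j^{-1/2}-u_j^{1/2}).$$
Let $y_0=X(v_0)$. Let $y_j$ be the projection of $y_{j-1}$ onto the interval with centre $X(v_j)$ and radius $c_j\sqrt{v_j}$, and let $y=\liminf y_j$.

Suppose that $Ee^{h\zeta}\le e^{h^2/2}$ for all real $h$. The inequality $x_+^p\le(p/(eh))^pe^{hx}$, used with $h=\sqrt{pu_j}$ and with $h=\sqrt{p/u_j}$, gives
$$E(\zeta+c_j)_+^p\le(pz_j)^{p/2},\qquad E(\zeta-c_j)_+^p\le(pu_je^{-1/u_j})^{p/2}.\tag{23}$$

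Let $v_{j-1}\le\tau\le v_j$ and $\mu\in L_2[0,\tau]$. The statistic $y_j$ is 1-Lipschitz in $(X(v_0),\dots,X(v_j))$ for the maximum norm. It is therefore $\sqrt{v_j}$-Lipschitz in the standardized increments for the Euclidean norm. By Gaussian concentration, (23) applies to $\zeta=\pm(y_j-Ey_j)/\sqrt{v_j}$.

We have $|Ey_j-\theta|\le c_j\sqrt{v_j}$, and $x\mapsto E|x+\zeta|^p$ is convex. So (16) and (23) yield
$$p^{-p/2}E|y-\theta|^p\le(v_jz_j)^{p/2}+2\sum_{i\ge j}(v_iu_ie^{-1/u_i})^{p/2}.$$
Since $(1-e^{-u})/u$ decreases,
$$v_ie^{-1/u_i}=\exp\{8\delta-(1-e^{-u_i})/u_i\}\le\exp\{8\delta-1+e^{-1}\}=v_0z_0.$$
Also $u_i\le\min(1,(\delta i)^{-1/2})$, so $C_\delta=2\sum_iu_i^3<\infty$. Thus
$$p^{-p/2}E|y-\theta|^p\le(v_jz_j)^{p/2}+C_\delta(v_0z_0)^{p/2}.\tag{24}$$

On the other hand, $h=z_j-z_{j-1}\le\delta/z_j$, so $h(z_j+2)\le(1+2e)\delta<7\delta$. Hence
$$\tau\log\tau\ge v_j(1-h)(z_j-h+8\delta)\ge v_jz_j+\delta.$$
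By convexity, $(\tau\log\tau)^{p/2}\ge(v_jz_j)^{p/2}+(p\delta/2)(v_0z_0)^{p/2-1}$. This is at least the right side of (24) when $p\ge2C_\delta v_0z_0/\delta$. For such $p$ we get $b_p\ge1/\log v_0=(e^{-1}+8\delta)^{-1}$. Let $\delta\to0$. ■

### 4.4 Proof of Theorem 3

Put $\nu=d/(2s)\in(0,1]$. By (11), $P_\varepsilon=P_\varepsilon(\beta,L)\asymp\varepsilon^{2-2/(k+\nu)}$ for fixed $(\beta,L)$.

#### 4.4.1 Proof of (ii)

*Linear estimators.* For a real even multiplier $\lambda$, put
$$\hat K_\lambda=(2\pi)^{-d/2}(-i\omega)^\alpha|\omega|^\gamma\lambda,\qquad T_\lambda(x)=\int K_\lambda(t-x)\,dY(t).$$
The bias $e_\lambda$ of $T_\lambda$ has Fourier transform $(i\omega)^\alpha(\lambda-1)\hat f$. The covariance operator of $T_\lambda$ in $L_2(D)$ has trace $v_\lambda=\varepsilon^2\|K_\lambda\|_2^2$ and norm at most $\varepsilon^2\sup_\omega|\omega|^{2(r+\gamma)}\lambda^2$.

The multipliers of *level* $j\le n$ are $\lambda_j=w_j(|\omega|^{2s})$, for which $T_{\lambda_j}=A\varepsilon\theta_j$, and the Pinsker multipliers
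$$\Big(1-\frac{|\omega|^{\beta'}}{R^{\beta'-r}|\omega^\alpha|}\Big)_+,\qquad R^{2s}=a_j,\quad\beta'\in\ell^{-1}\mathbf Z\cap(r+d/2,\ell].\tag{25}$$
Write $j(\lambda)$ for the level of $\lambda$, and $e_j=e_{\lambda_j}$. For a multiplier of level at most $j$, or a difference of two such, the trace is at most $C\varepsilon^2a_j$ and the norm is at most $C\varepsilon^2a_j^{1-\nu}$. Define
$$\rho_j^2=\ell^4\varepsilon^2a_j^{1-\nu/2},\qquad Q(\lambda,\lambda')=\|T_\lambda-T_{\lambda'}\|_D^2-v_{\lambda-\lambda'}.$$

*The estimator.* Let $\hat N$ be the smallest index in $[N,n]$ such that
$$Q(\lambda_j,\lambda_m)\le\rho_m^2\quad\text{whenever }\hat N\le j<m\le n.$$
Let $\hat\lambda$ minimize the penalized risk estimate $Q(\lambda,\lambda_{\hat N})+v_\lambda+\rho_{j(\lambda)}^2$ over the multipliers (25). Put
$$T_\varepsilon^{**}(x)=A\varepsilon\,\Pi_n\cdots\Pi_{\hat N}\,y_x,\qquad y_x=\begin{cases}y(X_x),&\hat N=N,\\T_{\hat\lambda}(x)/(A\varepsilon),&\hat N>N,\end{cases}$$
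with $y$ as in Section 4.1.

*A good event.* Let $\zeta$ be a centered Gaussian vector in a Hilbert space, whose covariance has trace $v$ and norm $\sigma^2\le v$. Let $e$ be a fixed vector. By Lemma 1 of Laurent and Massart (2000), $|\|\zeta\|^2-v|\le2\sigma\sqrt v\,\ell+2\sigma^2\ell^2$ with probability at least $1-2e^{-\ell^2}$. Adding the Gaussian tail bound for $\langle e,\zeta\rangle$ gives
$$\big|\|e+\zeta\|^2-v-\|e\|^2\big|\le\|e\|^2/\ell+6\ell^3\sigma\sqrt v$$
with probability at least $1-4e^{-\ell^2}$.

There are $O(\ell^4)$ multipliers. Hence there is an event $\mathcal G$ with $P(\mathcal G^c)\le e^{-\ell^2/2}$ on which, for all $\lambda,\lambda'$,
$$\big|Q(\lambda,\lambda')-\|e_\lambda-e_{\lambda'}\|_D^2\big|\le\ell^{-1}\big(\|e_\lambda-e_{\lambda'}\|_D^2+C\rho_{j(\lambda)\vee j(\lambda')}^2\big),\tag{26}$$
$$\|T_\lambda-f^{(\alpha)}\|_D^2\le(1+C/\ell)\Gamma(\lambda),\qquad\Gamma(\lambda):=\|e_\lambda\|_D^2+v_\lambda+\rho_{j(\lambda)}^2.\tag{27}$$

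*Control of $\hat N$.* Let $f\in\mathcal F_{\beta,L}$, $i\le j\le n$ and $\kappa=\min(k,2k_i)>1$. We have $(1-w_j)^2\le\min(1,(v/a_i)^\kappa)$ for $v\ge1$, and $(1-w_j)^2\le\varepsilon^4$ for $v\le1$. Therefore
$$\|e_j\|_D^2\le L^2\sup_v\frac{v^{1-\nu}(1-w_j)^2}{1+v^k}\le L^2a_i^{1-\nu}\max(a_i^{-k},\varepsilon^4).$$
Call $i\in[N,n]$ *admissible* if $a_i^{-k-\nu/2}\le\ell^2\varepsilon^2$. For admissible $i$ we obtain $\|e_j\|_D\le L\rho_i/\ell$ for all $j\ge i$. By (26), for small $\varepsilon$,
$$\hat N\le i\quad\text{on }\mathcal G,\text{ for every admissible }i.\tag{28}$$

*Proof of (12).* The index $i$ of Section 4.1.1 satisfies $a_i^{-k}\le pz/(hM^2)=O(\ell\varepsilon^2)$. The index $i$ of Section 4.1.2 eventually satisfies $a_i^{-k}\le\varepsilon^2$. So both are eventually admissible.

By (28), the first inequality in (15) holds for the new estimator on $\mathcal G$, because it does not depend on the starting value. The second inequality was used only when $i=N$. In that case $\hat N=N$ on $\mathcal G$, so it holds as well.

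On $\mathcal G^c$ the error is at most $A\varepsilon H_n$. Here $B_n=O(\bar\Psi)$ by (17), and $t_n\sigma_n\le\varepsilon^{-2}$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $o(1)$ to the normalized risk. Thus (18) holds for the new estimator, uniformly in $x$. Letting $\eta\to0$ and $N\to\infty$ slowly, with $N\le\ell$, gives (12).

*Proof of (13).* Fix $(\beta,L)$. The bounds below are uniform in $y$ and in $N\le\ell$. Let $i$ be the first admissible index and put $\rho=\rho_i$. Then $a_i\asymp(\ell\varepsilon)^{-2/(k+\nu/2)}$. Since $k+\nu>1$,
$$\frac{1-\nu/2}{k+\nu/2}<\frac1{k+\nu},\qquad\text{and hence}\qquad\rho^2\le\varepsilon^cP_\varepsilon.\tag{29}$$
On $\mathcal G$ we have $\hat N\le i$ and
$$\|e_j\|_D\le C\rho\quad\text{for all }j\ge\hat N.\tag{30}$$
For $j\ge i$ this was shown above. For $\hat N\le j<i$ it follows from $Q(\lambda_j,\lambda_i)\le\rho^2$ and (26).

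By (26) and (30), the criterion defining $\hat\lambda$ differs from $\Gamma(\lambda)$ by at most $C\Gamma(\lambda)/\ell+C\ell\rho^2$. So (27) gives, on $\mathcal G$,
$$\|T_{\hat\lambda}-f^{(\alpha)}\|_D^2\le(1+C/\ell)\min_\lambda\Gamma(\lambda)+C\ell\rho^2,$$
where the minimum is over (25).

In (25) choose $\beta'\in[\beta,\beta+1/\ell]$, and choose $R$ within a factor $1+o(1)$ of the minimizer in (11). Then $|\omega^\alpha|(1-\lambda)\le R^{r-\beta}|\omega|^\beta$, so $\|e_\lambda\|_D^2\le L^2R^{-2(\beta-r)}$. Also $v_\lambda=\varepsilon^2h_{\beta'}R^{2s}$ with $h_{\beta'}\to h_\beta$, and $\rho_{j(\lambda)}^2=o(v_\lambda)$. Hence $\|T_{\hat\lambda}-f^{(\alpha)}\|_D^2\le(1+o(1))P_\varepsilon$ on $\mathcal G$.

Finally, whether or not $\hat N=N$, (16) gives at every $x$
$$|T_\varepsilon^{**}-f^{(\alpha)}|^2\le|T_{\hat\lambda}-f^{(\alpha)}|^2+C\sum_{j\ge\hat N}e_j^2+C\varepsilon^2(\Xi^2+t_N^2\sigma_N^2+Z_N^2).$$
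Integrate over $D$ and take the expectation on $\mathcal G$. By (29) and (30), the sum contributes at most $Cn\rho^2=o(P_\varepsilon)$. Since $p\ge2$, Lemma 3 gives $E\,\Xi^2\le C$, so the last term contributes $\varepsilon^{2-o(1)}=o(P_\varepsilon)$. The event $\mathcal G^c$ is negligible as before. This proves (13).

#### 4.4.2 Proof of (i)

We localize the Gaussian prior of Pinsker (1980). Let $R$ minimize (11), and put
$$\kappa=R^{r-\beta},\qquad q(\omega)=\varepsilon^2|\omega|^{2\gamma}\Big(\frac{|\omega^\alpha|}{\kappa|\omega|^\beta}-1\Big)_+.$$
The expression minimized in (11) equals $\kappa^2L^2+\varepsilon^2(2\pi)^{-d}\int|\omega|^{2\gamma}(|\omega^\alpha|-\kappa|\omega|^\beta)_+^2d\omega$. Its derivative in $\kappa$ vanishes, and this gives
$$(2\pi)^{-d}\int|\omega|^{2\beta}q\,d\omega=L^2,\qquad(2\pi)^{-d}\int\frac{\omega^{2\alpha}\,d\omega}{q^{-1}+\varepsilon^{-2}|\omega|^{-2\gamma}}=P_\varepsilon.\tag{31}$$

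Fix $\eta\in(0,1/2)$. Choose a real $\chi\in C_c^\infty(\mathbf R^d)$, equal to 1 near $D$, with $\|\chi\|_2^2\le1+\eta$. For $\omega\in2\pi\mathbf Z^d$ with $\eta R\le|\omega|\le R$, put
$$\phi_\omega(x)=\cos(\omega\cdot x)+\sin(\omega\cdot x),\qquad\varphi_\omega=|\omega|^{-2d}(-\nabla^2)^d(\chi\phi_\omega).$$
On $D$ we have $\varphi_\omega=\phi_\omega$, so the functions $\varphi_\omega^{(\alpha)}$ are orthogonal in $L_2(D)$ with squared norms $\omega^{2\alpha}$. Since $\hat\chi$ decreases rapidly, we have, uniformly in $\omega$,
$$\int|t|^{2u}|\hat\varphi_\omega(t)|^2dt=(1+o(1))|\omega|^{2u}\|\chi\|_2^2,\qquad u\in\{-\gamma,\beta\}.\tag{32}$$

Let $f=\sum\xi_\omega\varphi_\omega$ with independent $\xi_\omega\sim\mathcal N(0,(1-2\eta)q(\omega))$. Let $\|f\|_*^2$ be the integral defining $\mathcal F_{\beta,L}$. By (31), (32) and convergence of Riemann sums, $E\|f\|_*^2\le(1-\eta)L^2$ for small $\varepsilon$.

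For 1-periodic trigonometric polynomials $g$ with frequencies at most $R$, Leibniz's rule and interpolation give $\|\chi g\|_{H^u}\le CR^u\|g\|_D$ for $u\ge0$. Taking $u=\beta+2d$ yields $\|f\|_*^2\le CR^{2\beta}\sum\xi_\omega^2$. On our frequencies $R^{2\beta}q(\omega)\le CR^{-d}$. Gaussian concentration therefore gives $P(f\notin\mathcal F_{\beta,L})\le e^{-cR^d}$.

We may restrict attention to estimators with $\|T\|_D\le L$, since $\|f^{(\alpha)}\|_D\le\|f\|_*$. For these, the event $f\notin\mathcal F_{\beta,L}$ contributes $o(P_\varepsilon)$ to the Bayes risk.

Given $Y$ and all other coefficients, $\xi_\omega$ has variance
$$\Big(\frac1{(1-2\eta)q(\omega)}+\frac{\|R_\gamma\varphi_\omega\|_2^2}{\varepsilon^2}\Big)^{-1}\ge\frac{1-2\eta}{q(\omega)^{-1}+\varepsilon^{-2}|\omega|^{-2\gamma}},$$
by (32). By Bessel's inequality, the Bayes risk is at least the sum of these bounds with weights $\omega^{2\alpha}$. By (31), the ratio of this sum to $P_\varepsilon$ tends to 1 as $\varepsilon\to0$ and then $\eta\to0$.

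#### 4.4.3 Proof of (iii)

Choose $g>1$ with $g^2p<2$, and choose $\kappa\in(1,g^{1-1/k})$. Lemma 4(ii) with $q=2$ applies at every $x\in D$. It gives $E_0\|T\|_D^2\ge\varepsilon^{2-c}$ for some $c>0$. On the other hand, $P_\varepsilon(\beta',L)\asymp\varepsilon^{2-2s/(\beta'+\gamma+d/2)}$, which is $o(\varepsilon^{2-c})$ for large $\beta'$. ■
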